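# Uniform Root-$n$ Inference below the Breakdown Point by Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

For iid data and a finite-dimensional convex parameter space, we transform an arbitrary estimator into a weighted average of its subsample values, using a smooth data driven block size. Consider any class of laws on which the original estimator is bounded in probability, such as a contamination neighborhood with radius below its breakdown point. Uniformly on this class, the new estimator is asymptotically normal at rate $\sqrt n$ about a deterministic center, and fast subsampling estimates its distribution consistently. The original estimator needs no smoothness, rate or limit law. Its finite sample breakdown point and its equivariance under affine isometries are preserved. With suitable tuning, its maximum bias on a given neighborhood is preserved up to any tolerance, and the two estimators are first order equivalent on a given model where the original one is uniformly asymptotically linear. A converse shows that boundedness on the neighborhood is necessary.

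**Keywords:** Subsampling, breakdown point, uniform inference, block size selection.

**JEL:** C12, C13, C15.

## 1 Introduction

Subsampling (Politis and Romano, 1994) gives valid inference under weak conditions when the law of the data is fixed. Robust statistics asks for more, because that law is only known to lie near a model. Building on Singh (1998), Camponovo, Scaillet and Trojani (2012) compute the breakdown point of subsampling quantiles, and find that small blocks can waste much of the robustness of an estimator. They repair this for smooth estimating equations, as Salibian-Barrera and Zamar (2002) do for the bootstrap. These results concern finiteness of quantiles and consistency at a fixed law. They do not show that intervals keep their coverage and their $n^{-1/2}$ length throughout a neighborhood, and pointwise consistency is an unreliable guide to this (Andrews and Guggenberger, 2010).

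Uniform results have been obtained one estimator at a time. Davies (1998) constructs locally uniformly linearizable high breakdown functionals of location and scale. Salibian-Barrera and Zamar (2004) prove uniform asymptotic normality of a location MM-estimator with breakdown point $0.5$ on neighborhoods of radius $0.11$. Omelka and Salibian-Barrera (2010) study the regression case. The multivariate functionals of Dudley, Sidenko and Wang (2009) are smooth, but their breakdown point decreases to zero with the dimension. Ke and Avella Medina (2026) quantify the sensitivity of standard errors and tests based on M-estimators.

This raises a general question. Is reliable inference under contamination harder than keeping a point estimate bounded? We show that it is not, for iid data and a finite-dimensional convex parameter space. Any estimator can be modified so that uniform root-$n$ inference about a deterministic center is available on every neighborhood where the estimator is bounded. On a given model where it is uniformly asymptotically linear, the modification can be made $o_P(n^{-1/2})$, and the center is the true parameter up to $o(n^{-1/2})$.

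The sample median shows the difficulty. Take a standard normal law and move its central 10% of mass symmetrically to $\pm5$. For odd $n$, the median lies near $0.126$ or $-0.126$, each with probability one half. It is far from breaking down, yet the usual subsampling interval shrinks around it, and its coverage of zero vanishes. Averaging the medians of all subsamples of size $m$ removes the jump, but leaves a standard error of order $\sqrt{m/n}$. At this law, $m$ must therefore stay bounded. At an exponential law, the same average has a bias of order $1/m$, so $m$ must grow faster than $\sqrt n$. The block size has to adapt over this whole range, and the noise in its selection must neither inflate the variance nor destroy normality.

Section 2.1 constructs such a block size rule. Section 2.2 proves uniform validity of the resulting inference, Section 2.3 shows what is inherited from the original estimator, and Section 2.4 gives the converse. Section 3 applies the results to efficient estimation and to linear regression. Section 4 concludes, and the proofs are in the Appendix.

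## 2 Breakdown Point and Uniformly Valid Subsampling

Let $Z_1,\dots,Z_n$ be iid with law $Q$ on an arbitrary measurable space. The parameter space $\Theta\subset\mathbb R^k$ is open and convex. It carries a metric $d$ with closed balls $B(t,s)$. We assume throughout:

**(A1)** The metric $d$ generates the usual topology, and its closed balls are compact. For each $\theta\in\Theta$ there is a norm $\|\cdot\|_\theta$ such that $d(t,t')/\|t-t'\|_\theta\to1$ as distinct $t,t'$ tend to $\theta$.

The main example is Euclidean space. Another is the cone of positive definite matrices, with $d(\Gamma,\Gamma')$ the largest absolute logarithm of an eigenvalue of $\Gamma^{-1}\Gamma'$. There all maps $\Gamma\mapsto A\Gamma A'$ with $A$ nonsingular are isometries.

An *estimator* is a sequence $T=(T_m)$ of measurable, permutation symmetric functions of $m$ observations, with values in $\Theta\cup\{\infty\}$. The value $\infty$ means "undefined". It is at infinite distance from every point, including itself.

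**Definition 1** *The estimator $T$ is bounded on a class $\mathcal Q$ of laws if for every $\delta>0$ there is a compact $K\subset\Theta$ with*
$$\limsup_{m\to\infty}\ \sup_{Q\in\mathcal Q}Q^m[T_m\notin K]\le\delta .$$
*Its breakdown point $b(P)$ is the supremum of all $\varepsilon$ such that $T$ is bounded on the total variation ball $\{Q:\mathrm{TV}(P,Q)\le\varepsilon\}$.*

This is a version of the definition of Hampel (1971). The ball contains all mixtures $(1-\varepsilon)P+\varepsilon H$. An asymptotic statement holds *uniformly on $\mathcal Q$* if it holds along every sequence of laws in $\mathcal Q$.

### 2.1 A Smooth Data Driven Choice of the Block Size

Fix $\lambda>0$ and an integer $m_0\ge1$. For levels $j=-J,\dots,J$, define block sizes and tolerances
$$m_j=m_04^{|j|},\qquad s_j=\lambda m_0^{-1/2}2^{-j}.$$
Put $M=m_J$ and $\tau=s_J=\lambda/\sqrt M$. We choose $J=J_n$ so that
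$$M\ge\sqrt n,\qquad M/n\to0. \tag{1}$$
Blocks grow in both directions. Positive levels have $s_j=\lambda/\sqrt{m_j}$ and check for root-$m$ behavior. Negative levels have growing tolerances and check only for boundedness. They use large blocks because, as the formula of Camponovo, Scaillet and Trojani (2012) shows, small blocks lose part of the breakdown point.

Fix a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put $\omega(u)=\chi(2-2u)$, which vanishes for $u\le1/2$ and equals $1$ for $u\ge3/4$. For a law $F$ on $\Theta\cup\{\infty\}$ and $s>0$, define
$$u(t)=F(B(t,2s)),\qquad v(t)=\int_{B(t,2s)}t'\,dF(t'),\qquad
\mu(F,s)=\frac{\int_\Theta\omega(u(t))\,v(t)\,dt}{\int_\Theta\omega(u(t))\,u(t)\,dt}. \tag{2}$$
Thus $\mu(F,s)$ averages the means of $F$ over balls that hold a majority of its mass.

**Definition 2** *Let $F_j$ be the law of $T_{m_j}$ under $Q$. For $-J<j\le J$, put $\mu_j=\mu(F_j,s_j)$ and*
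$$V_j=(F_j\otimes F_{j-1})[d(t,t')>s_j],\qquad x_j=20V_j-2 .$$
*The volatility index and the center are*
$$N=\tau\log\Big(1+\sum_je^{s_jx_j/\tau}\Big),\qquad \theta_n(Q)=\sum_j\pi_j(N)\,\mu_j, \tag{3}$$
*where $\pi_J(N)=\chi(N/s_J)$ and $\pi_j(N)=\chi(N/s_j)-\chi(N/s_{j+1})$ for $j<J$. The center is defined when the weights sum to one and every $\mu_j$ with positive weight exists.*

*The estimator $\hat\theta_n$ is given by the same formulas with two substitutions. The law $F_j$ is replaced by the distribution $\hat F_j$ of $T_{m_j}$ over all subsamples of size $m_j$. The probability $V_j$ is replaced by the fraction $\hat V_j$ of pairs of disjoint subsamples, of sizes $m_j$ and $m_{j-1}$, whose estimates are more than $s_j$ apart. Hats denote the resulting sample quantities.*

The index $N$ is a smoothed maximum of zero and the numbers $s_jx_j$. It measures how far $Q$ is from laws at which $T$ behaves well, and (3) selects levels whose tolerance is comparable to that distance. At each positive level, $s_j\hat x_j$ has standard error $O(n^{-1/2})$. The partial derivatives of the smoothed maximum sum to at most one, so the growing number of levels does not increase this order.

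Several ingredients are borrowed. Matching the resolution to the distance from a good set is the device of Whitney (1934). Comparing neighboring levels follows Lepski (1990), Romano and Wolf (2001) and Bickel and Sakov (2008). Bühlmann and Yu (2002) study smoothing by subsample averaging. Majority balls go back to Nemirovski and Yudin (1983), and Ashtiani and Liaw (2022) use related weighted averages for privacy. Minsker (2024) shows that robust aggregation of all subsample means need not lose efficiency.

### 2.2 Uniform Validity of Robust Subsampling

Like Camponovo, Scaillet and Trojani (2012), we resample a linearization of the estimator. For a symmetric function $g$ of $m$ observations, let $U(g)$ be its average over all subsamples of size $m$. Let $U^i(g)$ be its average over those containing observation $i$, and put
$$D_i(g)=m\{U^i(g)-U(g)\}.$$
These are infinitesimal jackknife values, as in Efron (2014), and they sum to zero. We have $\hat V_j=U(h_j)$, where $h_j$ is the fraction of splits of $m_j+m_{j-1}$ observations for which the two estimates are more than $s_j$ apart.

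The derivative of (2) with respect to $F$ is represented by
$$f_{F,s}(t')=\frac{\int_{B(t',2s)}\big\{\omega(u(t))(t'-\mu)+\omega'(u(t))(v(t)-\mu u(t))\big\}\,dt}{\int_\Theta\omega(u(t))\,u(t)\,dt}, \tag{4}$$
where $\mu=\mu(F,s)$ and $f_{F,s}(\infty)=0$.

**Definition 3** *Let $\hat f_j=f_{\hat F_j,s_j}$, $\hat p_j=e^{(s_j\hat x_j-\hat N)/\tau}$ and $\hat e=\sum_j\pi_j'(\hat N)\hat\mu_j$. The influence values are*
$$\hat I_i=\sum_j\pi_j(\hat N)\,D_i(\hat f_j\circ T_{m_j})+20\,\hat e\sum_js_j\hat p_j\,D_i(h_j). \tag{5}$$
*As a safeguard, if $\hat\theta_n$ is undefined, or if $\hat\theta_n$ or some $\hat\theta_n+\hat I_i/n$ lies outside $B(T_n,n)$, reset $\hat\theta_n=T_n$ and all $\hat I_i=0$. The robust subsampling distribution $\hat L_n$ is the distribution of $\sqrt n$ times the mean of the $\hat I_i$ over a random subsample of size $\lfloor n/2\rfloor$.*

For $\xi\in\mathbb R^k$, let $\hat c_\alpha$ be the $\alpha$-quantile of $\xi'W$ when $W\sim\hat L_n$. For $\delta\ge0$, consider the interval
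$$\Big[\xi'\hat\theta_n-\frac{\hat c_{1-\alpha/2}+\delta}{\sqrt n},\ \ \xi'\hat\theta_n-\frac{\hat c_{\alpha/2}-\delta}{\sqrt n}\Big]. \tag{6}$$
The next theorem is our main result.

**Theorem 4** *Assume (A1) and (1), and let $T$ be bounded on $\mathcal Q$. For large $n$, the center $\theta_n(Q)$ is defined for all $Q\in\mathcal Q$. The following statements hold uniformly on $\mathcal Q$.*

1. *There are mean zero functions $I_{n,Q}$ and a constant $C$, with $E|I_{n,Q}|^2\le C$ and $\sup|I_{n,Q}|\le C\sqrt M$, such that*
$$\sqrt n\,(\hat\theta_n-\theta_n(Q))=\frac1{\sqrt n}\sum_{i=1}^nI_{n,Q}(Z_i)+o_P(1).$$

2. *Let $\Sigma_{n,Q}$ be the covariance matrix of $I_{n,Q}$. Then $n^{-1}\sum_i\hat I_i\hat I_i'-\Sigma_{n,Q}=o_P(1)$. The Prokhorov distances between $\hat L_n$, the law of $\sqrt n(\hat\theta_n-\theta_n(Q))$, and $\mathcal N(0,\Sigma_{n,Q})$ tend to zero in probability.*

3. *The interval (6) has length $O_P(n^{-1/2})$. For every $\delta>0$, its asymptotic coverage of $\xi'\theta_n(Q)$ is at least $1-\alpha$. For $\delta=0$, its coverage tends to $1-\alpha$ whenever $\xi'\Sigma_{n,Q}\xi$ stays away from zero.*

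The construction does not use $\mathcal Q$. A single procedure is therefore valid around every law $P$, on all neighborhoods of radius less than $b(P)$. The estimator $T$ may be discontinuous, converge slowly, or fail to converge. The arbitrarily small margin $\delta$ is needed only for laws at which the asymptotic variance degenerates.

### 2.3 Properties Inherited from the Original Estimator

Theorem 4 is useful only if $\hat\theta_n$ still does the job of $T$. To describe a model $\mathcal M$ with parameter $\vartheta(P)$ on which $T$ works well, we use the following condition.

**(A2)** The set $\vartheta(\mathcal M)$ lies in a compact subset of $\Theta$. Uniformly on $\mathcal M$,
$$\sqrt n\,(T_n-\vartheta(P))=n^{-1/2}\sum_i\psi_P(Z_i)+o_P(1),$$
where $E_P\psi_P=0$ and $\sup_{P\in\mathcal M}E_P[|\psi_P|^2;|\psi_P|>c]\to0$ as $c\to\infty$.

The model may be infinite-dimensional, and $\psi_P$ may be unbounded. Below, $\operatorname{dist}$ is Euclidean distance to a set.

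**Theorem 5** *Assume (A1) and (1).*

1. *(Equivariance.) Let $g$ be a measurable transformation of the observations, and $A$ an affine isometry of $\Theta$ onto itself. Suppose $T_m(gz_1,\dots,gz_m)=AT_m(z_1,\dots,z_m)$ for all samples. Then $\hat\theta_n$ satisfies the same identity, $\theta_n(Q\circ g^{-1})=A\theta_n(Q)$, and the $\hat I_i$ transform by the linear part of $A$.*

2. *(Finite sample breakdown.) Suppose $T_n$ stays in a compact subset of $\Theta$ when up to $r$ points of a given sample are replaced arbitrarily. Then so does $\hat\theta_n$, and all quantiles $\hat c_\alpha$ stay bounded.*

3. *(First order equivalence.) Under (A2), for all sufficiently large $\lambda$ and $m_0$ there is a sequence $\kappa_n\to\infty$ with the following property. If $n/M\le\kappa_n$, then uniformly on $\mathcal M$,*
$$\hat\theta_n=T_n+o_P(n^{-1/2}),\qquad\theta_n(P)=\vartheta(P)+o(n^{-1/2}).$$

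4. *(Maximum bias.) Let $T$ be bounded on $\mathcal Q$, and let $\mathcal C$ be a convex set with $\operatorname{dist}(T_m,\mathcal C)=o_P(1)$ uniformly on $\mathcal Q$. Given $\lambda$ and $\eta>0$, every sufficiently large $m_0$ gives*
$$\limsup_n\ \sup_{Q\in\mathcal Q}\operatorname{dist}(\theta_n(Q),\mathcal C)\le\eta .$$

In statement 4, take $\mathcal Q$ to be a contamination neighborhood and $\mathcal C$ the Euclidean ball around the true parameter whose radius is the maximum bias of $T$. The maximum bias then increases by at most $\eta$. All four statements hold together if we choose first $\lambda$, then $m_0$, and then $J_n$.

### 2.4 Necessity of Boundedness

No other method can extend uniform root-$n$ inference beyond its own breakdown point.

**Theorem 6** *Let $\mathcal Q$ be convex. Suppose that a statistic $S_n$ and arbitrary centers $\vartheta_n(Q)$ satisfy $Q^n[d(S_n,\vartheta_n(Q))\le C/\sqrt n]\ge3/4$ for all $Q\in\mathcal Q$. Then*
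$$d(\vartheta_n(Q),\vartheta_n(Q'))\le8C\sqrt{\mathrm{TV}(Q,Q')}+2C/\sqrt n,\qquad Q,Q'\in\mathcal Q. \tag{7}$$
*In particular, if $\sqrt n\,d(S_n,\vartheta_n(Q))=O_P(1)$ uniformly on $\mathcal Q$, and $S$ is bounded at one law in $\mathcal Q$, then $S$ is bounded on $\mathcal Q$.*

Consider all estimators with a given influence function at $P$ and given symmetries of the kind in Theorem 5. By Theorems 4 to 6, the supremum of the radii on which one of them supports uniform root-$n$ inference equals the supremum of their breakdown points.

Inequality (7) also explains why the tuning in Theorem 5 depends on $\mathcal M$ and $\eta$. Arbitrarily small changes to the law in the Introduction produce unique medians near $0.126$ and near $-0.126$. No estimator satisfying Theorem 4 can be consistent for all of these medians.

## 3 Applications

### 3.1 Efficient Estimation

Efficiency and robustness can come from two different estimators. We combine them by cross-checking, as in He and Wang (1996). This creates a discontinuous pretest estimator, which Theorem 4 allows.

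**Corollary 7** *Let $T^0$ satisfy (A2), and let $R$ be an estimator that is uniformly consistent for $\vartheta$ on $\mathcal M$. There is an estimator $\hat\theta_n$ such that:*

1. *Uniformly on $\mathcal M$, $\hat\theta_n=T^0_n+o_P(n^{-1/2})$, and its center is $\vartheta(P)+o(n^{-1/2})$.*
2. *The conclusions of Theorem 4 hold on every class on which $R$ is bounded.*
3. *On a prescribed such class, it inherits the maximum bias of $R$ up to a prescribed $\eta>0$, in the sense of Theorem 5.*

*If $\Theta$ is Euclidean space, $R$ can be chosen so that statement 2 holds on the class of all laws.*

For example, at the normal location model one estimator combines the efficiency of the mean, nearly the maximum bias of the median at a given radius, and uniform inference at every radius below $1/2$.

The last assertion concerns misspecification in general. Any maximum likelihood, GMM or semiparametric estimator satisfying (A2) has a first order equivalent version that is asymptotically normal about its center, with consistent subsampling, uniformly over all distributions.

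### 3.2 Linear Regression

Consider $y=x'\beta+e$ with $\beta\in\mathbb R^k$ and the Euclidean metric. Let $P$ be a reference law of $(x,e)$ such that $P[x'\xi=0]=0$ for all $\xi\ne0$. Let $T^0$ be equivariant under the maps $y\mapsto\pm y+x'\gamma$, and asymptotically linear for $\beta$ under $P$ with a square integrable influence function. Least squares and the MM-estimator of Yohai (1987) are examples under their usual conditions.

**Corollary 8** *There is an estimator $\hat\beta_n$, equal to $T_n^0+o_P(n^{-1/2})$ under $P$, with the following property. For every $\varepsilon<1/2$ and $\delta>0$, its intervals (6) have length $O_P(n^{-1/2})$ and cover the true $\xi'\beta$ with asymptotic probability at least $1-\alpha$. This holds uniformly over $\beta\in\mathbb R^k$ and all laws of $(x,e)$ that are within total variation distance $\varepsilon$ of $P$ and invariant under $(x,e)\mapsto(x,-e)$.*

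The contamination may have arbitrary leverage, atoms and heteroskedasticity. The symmetric error contaminations simulated by Camponovo, Scaillet and Trojani (2012) are of this type.

## 4 Concluding Remarks

In our setting, uniform root-$n$ inference on a neighborhood is possible exactly when bounded estimation is, and it need not cost first order efficiency at the model.

Off the model, the intervals cover $\theta_n(Q)$, which depends on $n$ and on the tuning. It equals the true parameter under symmetries such as those of Corollary 8, and otherwise is controlled by the bias bound in Theorem 5. The results are asymptotic and use all subsamples. We have not optimized the constants or studied finite sample accuracy, and $\kappa_n$ is not explicit because (A2) specifies no rate for its remainder.

## Appendix: Proofs

We write $\|g\|$ for the supremum norm, and $c,C$ for positive constants that may change between occurrences. By (A1), $d$ and the Euclidean distance are comparable on compact sets. Hence, for $t$ in a compact set and bounded $s$, the ball $B(t,s)$ has Euclidean diameter at most $Cs$ and volume between $cs^k$ and $Cs^k$.

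We use two classical results. For a kernel $g$ of order $m$ with values in $[0,1]$, Hoeffding (1963, Section 5) gives
$$E\exp\{z(U(g)-Eg)\}\le\exp\{z^2/(8\lfloor n/m\rfloor)\},\qquad z\in\mathbb R. \tag{8}$$
The second is the central limit theorem of Hájek (1960). Suppose the vectors $a_{n1},\dots,a_{nn}$ sum to zero, $n^{-1}\sum_i a_{ni}a_{ni}'\to\Sigma$, $\max_i|a_{ni}|=o(\sqrt n)$, and $\ell/n\to r\in(0,1)$. Then $\sqrt\ell$ times their mean over a random subset of size $\ell$ converges in law to $\mathcal N(0,(1-r)\Sigma)$.

The first lemma collects standard calculations. Part (b) is the type of stability bound for bagging found in Soloff, Barber and Willett (2024).

**Lemma 9** *Let $g$ be a bounded symmetric kernel of order $m\le n/2$, and put $I_g(z)=m(E[g\mid Z_1=z]-Eg)$.*

*(a) $E|I_g|^2\le m\|g\|^2$, $\;E|U(g)-Eg|^2\le(m/n)\|g\|^2$, and*
$$E\Big|U(g)-Eg-n^{-1}\sum_iI_g(Z_i)\Big|^2\le(m/n)^2\|g\|^2 .$$

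*(b) $n^{-1}\sum_i|D_i(g)|^2\le m\|g\|^2$ for every sample, even if $g$ depends on the data.*

*(c) $E|D_i(g)-I_g(Z_i)|^2\le Cm^2\|g\|^2/n$.*

**Proof.** Write the Hoeffding decomposition as $g-Eg=\sum_{r=1}^mg_r$, and put $w_r=E|g_r|^2$. Then $\sum_r w_r\le\|g\|^2$, components of different orders are orthogonal, and
$$E|U(g_r)|^2=w_r\binom mr\Big/\binom nr\le w_r(m/n)^r .$$
Since $g_1=m^{-1}\sum_{i\le m}I_g(Z_i)$, part (a) follows.

For a uniformly drawn subsample $S$, we have $D_i(g)=n\operatorname{Cov}_S(g,1\{i\in S\})$. The covariance matrix of the $n$ inclusion indicators has largest eigenvalue $m(n-m)/(n(n-1))\le m/n$. The squared covariances therefore sum to at most $(m/n)\|g\|^2$, which is (b).

Let $U^{-i}$ be the U-statistic without observation $i$. Then $D_i(g)=(n-m)(U(g)-U^{-i}(g))$. Since $U$ is the average of the $U^{-i}$, we have $\operatorname{Cov}(U,U^{-i})=\operatorname{Var}U$. Thus, for $r\ge2$,
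$$E|D_i(g_r)|^2=(n-m)^2\frac r{n-r}E|U(g_r)|^2\le nr(m/n)^rw_r\le2m^2w_r/n .$$
Finally, $D_i(g_1)=\frac{n-m}{n-1}\{I_g(Z_i)-n^{-1}\sum_lI_g(Z_l)\}$. Its mean square distance from $I_g(Z_i)$ is at most $2\{(m/n)^2+1/n\}m\|g\|^2$. This proves (c). ∎

**Lemma 10** *Let $K\subset\Theta$ be compact, $s\le\bar s$ and $B(t_0,5s)\subset K$. Suppose $F$ and $\hat F$ each give mass at least $3/4$ to $B(t_0,s)$. With constants depending only on $K$ and $\bar s$:*

*(a) $\mu(F,s)=\int tW(t)\,dF(t)$, where $0\le W\le C$, $\int W\,dF=1$, and $W$ vanishes outside $B(t_0,5s)$. Moreover, $|\mu(F,s)-t_0|\le Cs$ and $\|f_{F,s}\|\le Cs$.*

*(b) Put $w=(v-t_0u)/s$ and $\Delta^2=s^{-k}\int_{B(t_0,3s)}(|\hat u-u|^2+|\hat w-w|^2)\,dt$. Then*
$$\Big|\mu(\hat F,s)-\mu(F,s)-\int f_{F,s}\,d(\hat F-F)\Big|\le Cs\Delta^2,\qquad\|f_{\hat F,s}-f_{F,s}\|\le Cs\Delta .$$

**Proof.** On $B(t_0,s)$ we have $u\ge3/4$ and $\omega(u)=1$. Outside $B(t_0,3s)$ we have $u\le1/4$, so $\omega(u)=\omega'(u)=0$. The denominator in (2) is thus at least $cs^k$, and all integrals extend over a volume of at most $Cs^k$. Part (a) follows from (4) and Fubini's theorem, with
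$$W(t')=\int_{B(t',2s)}\omega(u)\,dt\Big/\int\omega(u)u\,dt .$$

For (b), write $\mu=t_0+sA_1/A_0$, where $A_0=s^{-k}\int\omega(u)u\,dt\ge c$ and $A_1=s^{-k}\int\omega(u)w\,dt$. On $B(t_0,3s)$ the pair $(u,w)$ is bounded, so both integrands have bounded first and second derivatives in $(u,w)$. Replacing $F$ by $\hat F$ changes each $A_l$ by its linear term, which is $O(\Delta)$, plus $O(\Delta^2)$. Now expand the ratio. By Fubini's theorem, the resulting linear term of $\mu$ is $\int f_{F,s}\,d(\hat F-F)$. Applying the first derivative bounds and the Cauchy–Schwarz inequality to (4) gives the last estimate. ∎

**Lemma 11** *Let $t_n\to\theta\in\Theta$ and $\sigma_n\to0$ with $\sigma_n>0$. Suppose the law of $(t-t_n)/\sigma_n$ under $H_n$ converges weakly to a law $G$ that is symmetric about zero and satisfies $G[\|z\|_\theta<1]>3/4$. Then $\mu(H_n,\sigma_n)=t_n+o(\sigma_n)$.*

**Proof.** For large $n$, $H_n(B(t_n,\sigma_n))\ge3/4$. Use the representation in the preceding proof with $t_0=t_n$, and substitute $t=t_n+\sigma_nz$. The integrals then extend over a bounded set of $z$.

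By (A1), the rescaled ball $B(t,2\sigma_n)$ lies between the $\|\cdot\|_\theta$-balls of radii $2\pm o(1)$ around $z$. For Lebesgue almost every $z$, the sphere of radius $2$ around $z$ has $G$-measure zero, by Fubini's theorem. For such $z$, the values of $u$ and $w$ converge to
$$G[\|z'-z\|_\theta\le2]\qquad\text{and}\qquad\int_{\|z'-z\|_\theta\le2}z'\,dG(z').$$
The first limit is even in $z$ and the second is odd. Dominated convergence gives $A_1\to0$, while $A_0\ge c$. ∎

**Proof of Theorem 4.** We work along an arbitrary sequence in $\mathcal Q$. Constants depend on neither $n$ nor $Q$. By (1), $n\tau^2\to\infty$ and $2^J\ge cn^{1/4}$. We ignore the safeguard until Step 5.

*Step 1: coarse levels.* Choose $o\in\Theta$, $\rho\ge1$ and $m_*$ such that $Q^m[T_m\notin B(o,\rho)]\le1/80$ for all $m\ge m_*$ and $Q\in\mathcal Q$. Let $j_0$ be the largest $j\le0$ with $m_j\ge m_*$ and $s_j\ge2\rho$. Put $j_1=j_0-8$, and take $n$ so large that $-J<j_1$.

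For $j\le j_0$ we have $V_j\le1/40$, so $x_j\le-1$. At all levels $x_j\le18$. Since $\tau\log(2J+1)\le s_0$, it follows that $N\le19s_{j_0}\le s_{j_1}/8$. Because $j_1$ is fixed,
$$s_j^2m_j\le C\qquad(j\ge j_1). \tag{9}$$
The order of $h_j$ is at most $5m_j$ and at most $2M$. By (8), the event
$$\mathcal E=\{|\hat V_j-V_j|\le1/40\text{ for all }j\}$$
fails with probability at most $4\sum_{i\ge0}\exp(-c4^in/M)\to0$. On $\mathcal E$ we also have $\hat x_j\le-1$ for $j\le j_0$.

*Step 2: active levels.* Let $\mathcal A$ be the set of $j$ for which $\pi_j$ does not vanish identically on $[N-\tau/8,N+\tau/8]$. This set is nonrandom, and the weights sum to one on that interval. Every $j\in\mathcal A$ satisfies $N\le2s_j$. If also $j<J$, then $N\ge s_j/8$. Hence $\mathcal A$ lies within five consecutive levels, all at least $j_1$. Let $j^*=\max\mathcal A$ and $s=s_{j^*}\ge\tau$.

For $j_1\le j\le j^*$ we have $s_jx_j\le N\le2s_j$, so $V_j\le1/5$. By Fubini's theorem there is $t_j\in\Theta$ with $F_j(B(t_j,s_j))\ge4/5$. For $j_1<j\le j^*$, the product of the balls at levels $j$ and $j-1$ has mass at least $16/25>V_j$. It thus contains a pair at distance at most $s_j$, and
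$$d(t_j,t_{j-1})\le2s_j+s_{j-1}=4s_j .$$
Also, $B(t_{j_1},s_{j_1})$ meets $B(o,\rho)$. Summing the distances shows that all balls $B(t_j,5s_j)$ lie in the fixed compact set
$$K=B(o,\rho+10s_{j_1}). \tag{10}$$
By Lemma 10(a), $\theta_n(Q)$ is defined and lies in the convex hull of $K$, and
$$|\mu_j-\mu_{j^*}|\le Cs\qquad(j\in\mathcal A). \tag{11}$$

For $j\in\mathcal A$, Lemma 9(a) shows that $\hat F_j(B(t_j,s_j))\ge3/4$ with probability tending to one. Applied to $\hat u(t)$ and $\hat w(t)$ for each $t$, it also gives $E\Delta^2\le Cm_j/n$. Put $f_j=f_{F_j,s_j}$. Lemma 10(b) and (9) yield
$$\hat\mu_j-\mu_j=\int f_j\,d(\hat F_j-F_j)+O_P(\sqrt M/n)=O_P(n^{-1/2}),\qquad\|\hat f_j-f_j\|=o_P(s_j). \tag{12}$$

*Step 3: the volatility index.* Let $N^\circ$ and $\hat N^\circ$ be the indices computed without the levels $j\le j_0$. On $\mathcal E$, they differ from $N$ and $\hat N$ by at most $\tau\sum_{j\le j_0}e^{-s_j/\tau}=O(e^{-cn^{1/4}})$.

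For $j>j_0$, put $\delta_j=s_j(\hat x_j-x_j)$ and $p_j=e^{(s_jx_j-N^\circ)/\tau}$. Then $\sum_j p_j\le1$ and $E\delta_j=0$. By (8) and (9),
$$Ee^{z\delta_j}\le e^{Cz^2/n}. \tag{13}$$
We have the identity
$$\hat N^\circ-N^\circ=\tau\log\Big(1+\sum_{j>j_0}p_j(e^{\delta_j/\tau}-1)\Big).$$
By concavity of the logarithm, the right side is at least $\sum_j p_j\delta_j$. It is at most $\tau\sum_j p_j(e^{\delta_j/\tau}-1)$. The gap between these bounds has expectation at most $\tau(e^{C/(n\tau^2)}-1)\le C/(n\tau)=o(n^{-1/2})$. Each $\delta_j$ has variance at most $C/n$, so
$$\hat N-N=\sum_{j>j_0}p_j\delta_j+o_P(n^{-1/2})=O_P(n^{-1/2})=o_P(\tau). \tag{14}$$
Furthermore, $\hat p_j=p_je^{\delta_j/\tau}e^{-(\hat N-N^\circ)/\tau}$, and (13) gives $\max_jE(e^{\delta_j/\tau}-1)^2\to0$. Therefore
$$\sum_{j>j_0}|\hat p_j-p_j|=o_P(1). \tag{15}$$

*Step 4: linearization.* By (14), with probability tending to one only levels in $\mathcal A$ enter $\hat\theta_n$. For these levels $|\pi_j'|\le C/s$ and $|\pi_j''|\le C/s^2$. On the interval of Step 2, the first derivatives sum to zero, as do the second derivatives.

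By (11), the function $z\mapsto\sum_j\pi_j(z)\mu_j$ thus has first derivative bounded by $C$ and second derivative bounded by $C/\tau$ on that interval. Let $e_0$ be its derivative at $N$. From (12) and (14),
$$\hat\theta_n-\theta_n(Q)=\sum_{j\in\mathcal A}\pi_j(N)(\hat\mu_j-\mu_j)+e_0(\hat N-N)+O_P\big(1/(n\tau)\big).$$
Let $\mathcal G$ be the family of nonrandom kernels $\pi_j(N)f_j\circ T_{m_j}$ for $j\in\mathcal A$, and $20e_0s_jp_jh_j$ for $j>j_0$. We obtain
$$\hat\theta_n-\theta_n(Q)=\sum_{g\in\mathcal G}(U(g)-Eg)+o_P(n^{-1/2}).$$
Write $m(g)\le2M$ for the order of $g$. Since $\sum_j\pi_j(N)=1$ and $\sum_j p_j\le1$, inequality (9) gives
$$\sum_{g\in\mathcal G}\sqrt{m(g)}\,\|g\|\le C. \tag{16}$$
Set $I_{n,Q}=\sum_{g\in\mathcal G}I_g$. By Lemma 9(a), (16) and Minkowski's inequality, $E|I_{n,Q}|^2\le C$, and the total projection error has $L^2$ norm at most $C\sqrt M/n$. Also $\|I_{n,Q}\|\le2\sum_g m(g)\|g\|\le C\sqrt M$. This is statement 1.

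*Step 5: influence values.* By (11), (12) and (14), $\hat e-e_0=O_P(n^{-1/2}/\tau)=o_P(1)$. On $\mathcal E$, the levels $j\le j_0$ contribute at most $C|\hat e|\,n\sum_{j\le j_0}s_je^{-s_j/\tau}=o_P(1)$ to the second sum in (5), uniformly in $i$.

With probability tending to one, the rest of (5) is $\sum_{g\in\mathcal G}D_i(\hat g)$, where $\hat g$ is the estimated version of $g$. From (9), (12), (14) and (15),
$$\sum_{g\in\mathcal G}\sqrt{m(g)}\,\|\hat g-g\|=o_P(1).$$
Apply Lemma 9(b) to each $\hat g-g$, and Lemma 9(c) to each $g$. With (16), this gives
$$n^{-1}\sum_i|\hat I_i-I_{n,Q}(Z_i)|^2=o_P(1).$$
The bound $|D_i(\hat g)|\le2m(g)\|\hat g\|$ gives $\max_i|\hat I_i|=O_P(\sqrt M)=o_P(\sqrt n)$.

Thus $\hat\theta_n$ and all $\hat\theta_n+\hat I_i/n$ lie in a fixed compact subset of $\Theta$ with probability tending to one. Since $T$ is bounded on $\mathcal Q$, the safeguard is used with vanishing probability. Finally, $E|I_{n,Q}|^4/n\le CM/n\to0$, so $n^{-1}\sum_i\hat I_i\hat I_i'-\Sigma_{n,Q}=o_P(1)$.

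*Step 6: distributions and coverage.* Every subsequence has a further subsequence on which $\Sigma_{n,Q}\to\Sigma$. Along it, Lindeberg's theorem gives $\sqrt n(\hat\theta_n-\theta_n(Q))\Rightarrow\mathcal N(0,\Sigma)$. Hájek's theorem and Step 5 give $\hat L_n\Rightarrow\mathcal N(0,\Sigma)$ in probability. This proves statement 2.

The quantiles $\hat c_\alpha$ converge in probability to those of $\mathcal N(0,\xi'\Sigma\xi)$, which bounds the length of (6). If $\xi'\Sigma\xi>0$, the coverage for $\delta=0$ tends to $1-\alpha$. If $\xi'\Sigma\xi=0$, the coverage for any $\delta>0$ tends to one. Statement 3 follows. ∎

**Proof of Theorem 5.** *Statement 1.* The quantities $V_j$, $h_j$ and $N$, and their sample versions, are invariant. Under an affine isometry, the constant Jacobian cancels in (2) and (4). The safeguard is also invariant.

*Statement 2.* The safeguard keeps $\hat\theta_n$ and all $\hat\theta_n+\hat I_i/n$ within distance $n$ of a compact set. They thus lie in a compact set, and the $\hat I_i$ are bounded.

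*Statement 3.* By (A1) and (A2), for all sufficiently large $\lambda$ and $m_0$,
$$P^m\big[d(T_m,\vartheta(P))>\lambda/(3\sqrt m)\big]\le1/80\qquad(m\ge m_0,\ P\in\mathcal M). \tag{17}$$
At every level, $\lambda/(3\sqrt{m_j})+\lambda/(3\sqrt{m_{j-1}})\le s_j$. Hence $V_j\le1/40$ for all $j$, and on $\mathcal E$ all $x_j$ and $\hat x_j$ are at most $-1$. Both $N$ and $\hat N$ are then at most
$$\tau\log\Big(1+\sum_{i\ge0}e^{-2^i}\Big)<\tau/2 .$$
Since $T$ is bounded on $\mathcal M$, the safeguard is asymptotically inactive. So $\theta_n(P)=\mu_J$, and $\hat\theta_n=\hat\mu_J$ with probability tending to one.

We now study $\mu_J$ and $\hat\mu_J$ alone, and temporarily replace (1) by $4\le n/M\le\kappa$ for a fixed $\kappa$. Take any sequence of such $J$ and any $P_n\in\mathcal M$. Pass to a subsequence on which $M/n\to r$, $\vartheta(P_n)\to\theta$ and $\operatorname{Var}\psi_{P_n}\to\Sigma$.

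By (A2), $\sqrt M(T_M-\vartheta(P_n))\Rightarrow\mathcal N(0,\Sigma)$. Lemma 11 applies with $\sigma_n=\tau$, its mass condition following from (17). It gives $\mu_J-\vartheta(P_n)=o(\tau)=o(n^{-1/2})$.

For a random subsample $S$ of size $M$, (A2) shows that $T_M(Z_S)-T_n$ equals the subsample mean of $\psi_{P_n}$ minus its full sample mean, up to $o_P(n^{-1/2})$. Uniform integrability gives the conditions of Hájek's theorem in probability. As in Wu (1990), the conditional law of $\sqrt M(T_M(Z_S)-T_n)$ therefore converges in probability to $\mathcal N(0,(1-r)\Sigma)$. Apply Lemma 11 with $t_n=T_n$ along almost surely convergent subsequences. This gives $\hat\mu_J-T_n=o_P(n^{-1/2})$.

Let $\zeta_n(\kappa)$ be the supremum of
$$\sqrt n\,|\mu_J-\vartheta(P)|+E_P\min\{1,\sqrt n\,|\hat\mu_J-T_n|\}$$
over $P\in\mathcal M$ and all $J$ with $4\le n/m_J\le\kappa$, undefined differences counting as infinite. We have shown that $\zeta_n(\kappa)\to0$ for each $\kappa$. There is consequently a sequence $\kappa_n\to\infty$ with $\zeta_n(\kappa_n)\to0$, as required.

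*Statement 4.* Take $m_0\ge\max(m_*,\lambda^2)$ in Step 1 of the preceding proof. Then $s_0\le1$ and $s_{j_0}<4\rho$. The set (10) lies in a compact set $K'$ that does not depend on $m_0$, and the bound on $W$ in Lemma 10(a) does not depend on $m_0$ either. The function $\operatorname{dist}(\cdot,\mathcal C)$ is convex, so for large $n$,
$$\operatorname{dist}(\theta_n(Q),\mathcal C)\le C\sup_{m\ge m_0}E_Q[\operatorname{dist}(T_m,\mathcal C);\,T_m\in K'].$$
The integrand is bounded and tends to zero in probability uniformly on $\mathcal Q$. The right side is therefore below $\eta$ for large $m_0$. ∎

**Proof of Theorem 6.** Let $\varepsilon=\mathrm{TV}(Q,Q')>0$. Write $Q=(1-\varepsilon)G+\varepsilon H$ and $Q'=(1-\varepsilon)G+\varepsilon H'$. The laws
$$Q_\phi=(1-\varepsilon)G+\varepsilon(H\cos^2\phi+H'\sin^2\phi),\qquad0\le\phi\le\pi/2,$$
belong to $\mathcal Q$. By the Cauchy–Schwarz inequality, the Hellinger affinity $a$ of $Q_\phi$ and $Q_{\phi'}$ is at least $1-\varepsilon+\varepsilon\cos(\phi-\phi')$. Hence
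$$\mathrm{TV}(Q_\phi^n,Q_{\phi'}^n)\le\sqrt{1-a^{2n}}\le\sqrt{n\varepsilon}\,|\phi-\phi'| .$$
Divide $[0,\pi/2]$ into $\lceil4\sqrt{n\varepsilon}\rceil$ equal steps. Neighboring product laws are within $\pi/8<1/2$ in total variation, so their events of probability at least $3/4$ intersect. Their centers are thus within $2C/\sqrt n$ of each other. Summing over the steps gives (7). The last assertion follows from (7) and compactness of closed balls. ∎

**Proof of Corollary 7.** Choose $a_m\downarrow0$ so slowly that $d(T_m^0,R_m)\le a_m$ with probability tending to one, uniformly on $\mathcal M$. Let $T_m=T_m^0$ on this event, and $T_m=R_m$ otherwise. Then $T$ satisfies (A2). It is always equal to $R$ or within $a_m$ of it, so it inherits the boundedness and bias properties of $R$. Apply Theorems 4 and 5.

For the last assertion, let $R_m$ be the projection of $T_m^0$ onto a closed ball containing $\vartheta(\mathcal M)$, with undefined values sent to the center of the ball. This estimator is bounded on the class of all laws. ∎

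**Proof of Corollary 8.** We use least trimmed squares (Rousseeuw, 1984). Among the subsamples of size $\lceil n/2\rceil$ with full rank design, take those with the smallest residual sum of squares. Let $R_n$ be the average of their least squares coefficients. This estimator is permutation symmetric and equivariant, so we may set $\beta=0$.

Fix $\varepsilon<1/2$ and put $\nu=(1/2-\varepsilon)/3$. Choose $L$ with $P[|y|>L]<\nu$. By compactness of the unit sphere, there is $c>0$ with $P[|x'\xi|\le c]<\nu$ for all unit vectors $\xi$. Every $Q$ within $\varepsilon$ of $P$ gives mass at least $1/2+\nu$ to each set
$$E_\xi=\{|y|\le L,\ |x'\xi|>c\}.$$
These sets form a Vapnik–Chervonenkis class. With probability tending to one uniformly in $Q$, each of them therefore contains more than $(1+\nu)n/2$ observations.

On this event, the design points with $|y|\le L$ span $\mathbb R^k$ and number at least $\lceil n/2\rceil$. The optimal residual sum of squares is thus at most $nL^2$. An optimal subsample with coefficient $\gamma\ne0$ contains at least $\nu n/2$ points of $E_{\gamma/|\gamma|}$, so
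$$(\nu n/2)\,(c|\gamma|-L)_+^2\le nL^2 .$$
Hence $|R_n|\le C_\varepsilon$ with probability tending to one, uniformly on the neighborhood.

Let $T_n=T_n^0$ if $|T_n^0-R_n|\le C_0+1$, and $T_n=R_n$ otherwise. This estimator is equivariant, is bounded on every neighborhood of radius below $1/2$, and equals $T_n^0$ under $P$ with probability tending to one. Apply Theorems 4 and 5 with $\mathcal M=\{P\}$. If $Q$ is invariant under $y\mapsto-y$, equivariance gives $\theta_n(Q)=-\theta_n(Q)=0$. The intervThe intervals therefore cover the true coefficient, and regression equivariance makes the conclusion uniform in $\beta$. ∎
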